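# A Generalized Lissajous Curve That Is Nearly Optimally α-Dense for All Small α

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve that is $\alpha$-dense in the unit $n$-cube has length at least $(1-o(1))\ell(\alpha)$, where $\ell(\alpha)=1/(V_{n-1}\alpha^{n-1})$ and $V_m$ is the volume of the unit $m$-ball. For each $n\ge3$, we prove that there is one Lissajous curve, with a trigonometric polynomial in place of the sine, such that for all sufficiently small $\alpha$ every arc of length $Cn^2\ell(\alpha)$ is $\alpha$-dense. The constant $C$ is absolute. A smooth periodic modulation of the phases lowers $n^2$ to $n\log n$. For unmodulated sines, the best possible factor lies between $\pi^{n-1}$ and $Cn^2\pi^{n-1}$. At every sufficiently fine accuracy, sampling the modulated curve minimizes Hölderian functions with at most $C\log n$ times the worst-case number of evaluations of the best deterministic algorithm. The main tool is a dimension-free passage from most lattices to a whole forward orbit of lattices. The frequencies and the threshold on $\alpha$ are not explicit.

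**Subject Areas**

Numerical Mathematics, Geometry of Numbers, Dynamical Systems

**Keywords**

Global Optimization, Alienor Method, α-Dense Curves, Lissajous Curves, Kronecker Sequences

## 1. Introduction

The Alienor method minimizes a function of $n$ variables by restricting it to a curve that passes within a distance $\alpha$ of every point of the domain [1] [2]. Its cost is governed by the length of that curve. One therefore wants a curve that is short and has a simple formula. Ideally, it should not have to be replaced when a finer accuracy is required.

Yahyaoui and Ammar [3] treat Hölderian functions with nested Lissajous curves, whose frequencies are chosen once $\alpha$ is known. Their work suggests two questions. How short can an $\alpha$-dense Lissajous arc be in high dimension? Can one choice of frequencies serve all accuracies?

The benchmark comes from volume. The Euclidean $\alpha$-neighbourhood of a curve of length $L$ has volume at most $V_{n-1}\alpha^{n-1}L+V_n\alpha^n$ [4]. So a curve that is $\alpha$-dense in $Q=[0,1]^n$ satisfies

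$$L\ge(1-V_n\alpha^n)\,\ell(\alpha),\qquad \ell(\alpha)=\frac1{V_{n-1}\alpha^{n-1}}.\tag{1}$$

In a fixed dimension, linear flows on the torus with badly approximable directions attain the order $\alpha^{-(n-1)}$; see Bounemoura [5], Dumas and Fischler [6], and Beck, Chen and Yang [7]. The explicit constants in [5] [6] involve $n!$. Dick, Goda, Larcher, Pillichshammer and Suzuki [8] study the discrete version, Kronecker sequences, and leave the dependence on the dimension open. Coverings whose density is polynomial in the dimension were obtained by Rogers [9] and, for lattices, in [10] [11] [12]. These results concern one radius at a time.

We prove that a polynomial factor can be reached at all small scales by a single curve, and by every sufficiently long arc of it. For $n\ge3$, the factor over $\ell(\alpha)$ is $Cn^2$ for a Lissajous curve with a suitable wave, and $Cn\log n$ after a modulation of the phases. We know of no earlier curve, of any form, that has this property with a subexponential factor. The change of wave is necessary: every fixed classical Lissajous curve loses a factor of at least $\pi^{n-1}-o(1)$ along some sequence $\alpha\to0$.

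We use Dani's correspondence [13] between frequencies and orbits of lattices. Building orbits from mixing goes back to Kleinbock and Margulis [14], and Theorem 1 is close in spirit to the existence of lines in dense random subsets of the hyperbolic plane [15]. The new point is to steer the orbit inside one copy of $SL_2(\mathbb R)$, with a feedback that cancels the drift. No constant then depends on the dimension.

Section 2 constructs the frequencies. Section 3 builds the curves and proves the lower bound for the sine. Section 4 gives the application to optimization, and Section 5 compares the bounds.

## 2. Kronecker Sequences That Cover at All Small Scales

Throughout, $n\ge3$ and $d=n-1$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1. Spaces of Lattices

For $M\ge0$, let $X_M$ be the space of tuples $(\Lambda,z_0,\dots,z_{M-1})$, where $\Lambda\subset\mathbb R^n$ is a lattice of covolume one and $z_r\in\mathbb R^n/\Lambda$. Let $\mu$ be the probability measure under which $\Lambda$ has the Haar distribution and the $z_r$ are independent and uniform.

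The group $G=SL_n(\mathbb R)$ acts on $X_M$ and preserves $\mu$. The action is ergodic. Indeed, an invariant $L^2$ function comes from an $SL_n(\mathbb Z)$-invariant function on $(\mathbb R^n/\mathbb Z^n)^M$, which is constant because every nonzero Fourier frequency has an infinite orbit.

Set

$$g_t=\operatorname{diag}(e^{t/d},\dots,e^{t/d},e^{-t}),\qquad \kappa=1+1/d.$$

Let $S\subset G$ be the copy of $SL_2(\mathbb R)$ acting on the last two coordinates. It contains

$$u(\xi)=\begin{pmatrix}1&\xi\\0&1\end{pmatrix},\quad v(\zeta)=\begin{pmatrix}1&0\\\zeta&1\end{pmatrix},\quad a(s)=\begin{pmatrix}e^{s/2}&0\\0&e^{-s/2}\end{pmatrix}.$$

The matrix $g_ta(-\kappa t)$ commutes with $S$. Hence

$$g_tu(\xi)=u(e^{\kappa t}\xi)g_t,\qquad g_tv(\zeta)=v(e^{-\kappa t}\zeta)g_t,\qquad g_ta(s)=a(s)g_t.\tag{2}$$

Write $S_\eta=\{h\in S:\|h-I\|\le\eta\}$, with the operator norm. This set is compact. It is closed under inversion, since taking the adjugate of a $2\times2$ matrix is a linear isometry.

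We use four published facts.

- **(F1)** (Siegel [16].) For integrable $f\ge0$, the $\mu$-mean of $\sum_{w\in\Lambda\setminus\{0\}}f(w)$ is $\int_{\mathbb R^n}f$.
- **(F2)** (Howe and Moore; see [17, Chapter V].) In a unitary representation of $G$ with no nonzero invariant vector, all matrix coefficients vanish at infinity.
- **(F3)** ([17, Chapter V, §3.3].) Suppose that a unitary representation of $SL_2(\mathbb R)\ltimes\mathbb R^2$ has no nonzero $\mathbb R^2$-invariant vector. Then eigenvectors $F,F'$ of $SO(2)$ satisfy $|\langle a(s)F,F'\rangle|\le Ce^{-s/3}\|F\|\|F'\|$ for $s\ge0$.
- **(F4)** (Ordentlich, Regev and Weiss [10, Theorem 1.2].) There are absolute constants $c_1,\dots,c_4>0$ such that every convex body $B\subset\mathbb R^n$ of volume $V\in[c_3n^2,c_4n^3]$ satisfies $\mu\{\Lambda+B\ne\mathbb R^n\}\le c_1e^{-c_2V/n^2}$.

Since $n\ge3$, the group $S$ lies in a subgroup $S\ltimes\mathbb R^2$ of $G$. By ergodicity and (F2), fact (F3) applies to the functions of mean zero in $L^2(X_M)$.

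### 2.2. From Most Lattices to a Whole Orbit

***Proposition* 1.** Let $0<\rho\le1$, $\Omega=S_\rho$ and $T\ge C\log(2/\rho)$. Let $A,B,E\subset X_M$ be Borel sets with $\mu(A)\ge1/4$, $\mu(B)\ge1/2$ and $\mu(E)\ge0.99$. Then some $w\in E\cap\Omega A$ satisfies $g_Tw\in\Omega B$.

*Proof.* Let $\partial$ denote differentiation along the left action of $SO(2)\subset S$. By rescaling a fixed bump function, choose a smooth probability density $\chi$ on $S$, supported in $\Omega$, with $\|\partial\chi\|_1\le C/\rho$. Set

$$f_A(x)=\int_S\chi(h)1_A(h^{-1}x)\,dh.$$

Then $0\le f_A\le1$, the mean of $f_A$ is $\mu(A)$, and $f_A$ vanishes outside $\Omega A$. Moreover $\|\partial f_A\|_2\le C/\rho$.

Decompose $f_A-\mu(A)=\sum_{m\in\mathbb Z}F_m$ into $SO(2)$-eigenvectors. The Cauchy–Schwarz inequality gives

$$\sum_m\|F_m\|_2\le C\Big(\sum_m(1+m^2)\|F_m\|_2^2\Big)^{1/2}\le C/\rho.$$

The same holds for $B$. The matrix $g_Ta(-\kappa T)$ commutes with $S$, so it sends eigenvectors to eigenvectors. By (F3),

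$$\Big|\int f_A(w)f_B(g_Tw)\,d\mu-\mu(A)\mu(B)\Big|\le C\rho^{-2}e^{-T/3}\le0.01.$$

The integral of $f_A(w)f_B(g_Tw)$ over $E$ is therefore at least $1/8-0.02>0$. ∎

***Theorem* 1.** There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $M\ge0$ and $0<\eta\le1$. If a Borel set $E\subset X_M$ satisfies

$$\mu(E)\ge1-\frac{c}{\log(2/\eta)},$$

then there is $x\in X_M$ with $g_jx\in S_\eta E$ for every integer $j\ge0$.

*Proof.* **Step 1: constants.** Let $\sigma\le1$ be a small absolute multiple of $\eta$, such that $u(\xi)v(\zeta)a(s)\in S_\eta$ whenever $|\xi|,|\zeta|,|s|\le2\sigma$.

Near the identity, $(\xi,\zeta,s)\mapsto u(-\xi)v(\zeta)a(s)$ is a smooth system of coordinates on $S$. Let $\rho$ be a sufficiently small absolute multiple of $\sigma$, and put $\Omega=S_\rho$. Then, for $|\zeta|\le\rho$, $|s|\le2\sigma$, $\iota=\pm1$ and $h\in\Omega a(-\iota\sigma)\Omega$, we can write

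$$v(\zeta)a(s)h=u(-\xi')v(\zeta')a(s'),\qquad |\xi'|,\ |\zeta'|,\ |s'-(s-\iota\sigma)|\le\sigma.\tag{3}$$

This holds because the left side is within $C\rho$ of $a(s-\iota\sigma)$.

Choose an integer $T$ with $1\le T\le C\log(2/\eta)$, such that Proposition 1 applies and $e^{-T}\le\rho$. If $c$ is small enough, then $\mu(E)>1-1/(100T)$. By inner regularity, we may assume that $E$ is compact. The compact set

$$E_T=\bigcap_{0\le j<T}g_{-j}E$$

has measure at least $0.99$.

**Step 2: a set from which one can always continue.** For a closed set $B$, define the compact sets

$$\mathcal R(B)=\Omega\,(E_T\cap g_{-T}\Omega B),\qquad \mathcal F(B)=a(\sigma)\mathcal R(B)\cap a(-\sigma)\mathcal R(B).$$

Suppose that $\mu(B)\ge1/2$. Then the complement $A$ of $\mathcal R(B)$ has measure less than $1/4$, since otherwise Proposition 1 would produce a point of $A\cap\mathcal R(B)$. Hence $\mu(\mathcal F(B))\ge1/2$.

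Let $W_0=X_M$ and $W_{i+1}=\mathcal F(W_i)$. As $\mathcal F$ is monotone, these sets decrease. They are compact for $i\ge1$ and have measure at least $1/2$. So their intersection $W$ is not empty.

For every $y\in W$ and *each* sign $\iota$, there are $w$ and $y'$ with

$$w\in E_T\cap\Omega a(\iota\sigma)y,\qquad y'\in W\cap\Omega g_Tw.\tag{4}$$

Indeed, with $W_i$ in place of $W$, such pairs exist because $y\in\mathcal F(W_i)$. They form a decreasing sequence of nonempty compact sets.

By iterating (4), we obtain $w_0,w_1,\ldots\in E_T$ with

$$g_Tw_i=h_iw_{i+1},\qquad h_i\in\Omega a(-\iota_i\sigma)\Omega.$$

The sign $\iota_i$ can be chosen freely once the construction has reached $w_i$.

**Step 3: feedback.** We construct points $x_i=v(\zeta_i)a(s_i)w_i$ with $|\zeta_i|\le\sigma$ and $|s_i|\le2\sigma$, starting from $\zeta_0=s_0=0$.

Take $\iota_i=1$ if $s_i\ge0$, and $\iota_i=-1$ otherwise. Then $|s_i-\iota_i\sigma|\le\sigma$. By (2) and (3),

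$$g_Tx_i=v(e^{-\kappa T}\zeta_i)a(s_i)h_iw_{i+1}=u(-\xi_i)x_{i+1},$$

where $|\xi_i|\le\sigma$ and $x_{i+1}$ has the required form.

**Step 4: a true orbit.** Set

$$\xi_i^*=\sum_{m\ge i}e^{-\kappa T(m-i+1)}\xi_m.$$

Then $e^{\kappa T}\xi_i^*=\xi_i+\xi_{i+1}^*$ and $|e^{\kappa T}\xi_i^*|\le2\sigma$. It follows that $g_Tu(\xi_i^*)x_i=u(\xi_{i+1}^*)x_{i+1}$.

Put $x=u(\xi_0^*)x_0$. For $i\ge0$ and $0\le j<T$, we get

$$g_{iT+j}x=u(e^{\kappa j}\xi_i^*)\,v(e^{-\kappa j}\zeta_i)\,a(s_i)\,g_jw_i\in S_\eta E.\qquad∎$$

### 2.3. Random Coverings

The next proposition adapts Rogers' method of random translates [9], with a grid argument as in [10].

***Proposition* 2.** Let $B\subset\mathbb R^n$ be a symmetric convex body, and let $0<\delta\le1/2$.

1) If $\operatorname{vol}B\ge3\cdot2^n/\delta$, then $\Lambda+B=\mathbb R^n$ with probability at least $1-\delta$.

2) There are an integer $M\ge1$ and a dilate $B'$ of $B$, with $M\operatorname{vol}B'\le C(n\log n+\log(1/\delta))$, such that $\Lambda+\{z_0,\dots,z_{M-1}\}+B'=\mathbb R^n$ with probability at least $1-\delta$.

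*Proof.* Let $B_0$ be a dilate of $B$, of volume $b$. Let $F(x)$ be the number of translates $w+B_0$, $w\in\Lambda$, that contain $x$. On $\mathbb R^n/\Lambda$ we have $\int F=b$. By (F1),

$$\mathbb E\int F(F-1)=\mathbb E\sum_{w\in\Lambda\setminus\{0\}}\operatorname{vol}(B_0\cap(B_0+w))=b^2.$$

1) Take $B_0=B/2$. Since $\mathbb E\int(F-b)^2=b$, the mean uncovered fraction is at most $1/b\le\delta/3$. With probability at least $1-\delta$, the image of $B_0$ in the torus thus has measure greater than $1/2$. The sum of such a set with itself is the whole torus.

2) Take $b=\delta/3$. We have $1_{F\ge1}\ge F-F(F-1)/2$. By Markov's inequality, with probability at least $1-b$ the image of $B_0$ has measure at least $b/2$. By 1), with probability at least $1-b$ we also have $\Lambda+RB_0=\mathbb R^n$, where $R=2(3/b^2)^{1/n}$.

Fix a lattice with both properties, and set $m=\lceil nR\rceil$. Then $m^{-1}\Lambda+B_0/n=\mathbb R^n$. The grid $m^{-1}\Lambda/\Lambda$ has $m^n\le3(4n)^n/b^2$ points. The probability that one of them avoids all the sets $z_r+B_0$ is at most $m^ne^{-Mb/2}$. This is at most $b$ when

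$$M=\Big\lceil\frac2b\log\frac{3(4n)^n}{b^3}\Big\rceil.$$

The body $B'=(1+1/n)B_0$, of volume at most $eb$, has the required properties. ∎

### 2.4. Choice of the Frequencies

For $\omega\in\mathbb R^d$, set

$$U_\omega=\begin{pmatrix}I_d&\omega\\0&1\end{pmatrix},\qquad \Lambda_\omega=U_\omega\mathbb Z^n=\{(q\omega+w,q):w\in\mathbb Z^d,\ q\in\mathbb Z\}.$$

Let $P_\vartheta$ be the set of $p\in G$ whose last column is a multiple of $e_n$ and whose entries differ from those of $I$ by less than $\vartheta$. For $t\ge0$, we have $g_tP_\vartheta g_{-t}\subset P_\vartheta$.

The following approximation is classical and goes back in substance to Davenport [18]. We recall its proof by mixing.

***Proposition* 3.** Let $\Lambda\in X_0$, let $\vartheta>0$, and let $O\subset\mathbb R^d$ be open and nonempty. For every large integer $m$, there are $\omega\in O$ and $p\in P_\vartheta$ with $g_m\Lambda_\omega=p\Lambda$.

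*Proof.* Choose a ball of centre $\omega_0$ and radius $2r$ in $O$. The products $U_{-\xi}p$, with $|\xi|<r$ and $p\in P_\vartheta$, fill a neighbourhood of $I$ in $G$. Choose $\vartheta'>0$ and a neighbourhood $\mathcal N$ of $I$ such that $P_{\vartheta'}^{-1}\mathcal N$ lies in it.

The sets $P_{\vartheta'}\{\Lambda_{\omega'}:|\omega'-\omega_0|<r\}$ and $\mathcal N\Lambda$ have nonempty interiors. By (F2), for large $m$ there are $p'\in P_{\vartheta'}$, $h\in\mathcal N$ and $|\omega'-\omega_0|<r$ with $g_mp'\Lambda_{\omega'}=h\Lambda$. Hence

$$g_m\Lambda_{\omega'}=(g_mp'g_{-m})^{-1}h\Lambda=U_{-\xi}p\Lambda$$

for some $|\xi|<r$ and $p\in P_\vartheta$. Take $\omega=\omega'+e^{-\kappa m}\xi$. ∎

***Definition* 1.** Let $K\subset\mathbb R^d$ be a symmetric convex body, and let $Y$ be a finite family of points of $\mathbb R^d/\mathbb Z^d$. The *covering radius* of $Y$ is the least $R$ such that $Y+RK$ is the whole torus. Its *covering density* is $\#Y\cdot\operatorname{vol}(RK)$.

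***Theorem* 2.** Let $d\ge2$, let $K\subset\mathbb R^d$ be a symmetric convex body, and let $O\subset\mathbb R^d$ be open and nonempty. Put $\gamma=1$ if $K$ is a Euclidean ball or $[-1,1]^d$, and $\gamma=\log(2d)$ otherwise.

1) There is $\omega\in O$ such that, for all large $N$, the family $(q\omega)_{0\le q<N}$ has covering density at most $Cd^2(1+\log\gamma)$. Moreover, the least $K$-distance $D_N$ between two of its points satisfies $N\operatorname{vol}(D_NK)\ge c/\gamma$.

2) There is an integer $M$, depending only on $K$, with the following property. There are $\omega\in O$ and $b_0,\dots,b_{M-1}\in\mathbb R^d$, the $b_r$ being as close to $0$ as we wish, such that for all large $N$ the family $(q\omega+b_r)_{0\le q<N,\ 0\le r<M}$ has covering density at most $Cd\log d$.

*Proof.* The conclusions do not depend on the size of $K$, so we may dilate it. Put $Z=K\times[-1,1]$.

**Step 1: stable bodies.** We choose $\eta$ and symmetric convex bodies $Z^-,Z^+$, with volumes within an absolute factor of $\operatorname{vol}Z$, such that

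$$hZ^-\subset Z,\qquad hZ\subset Z^+\qquad(h\in S_\eta).\tag{5}$$

Write points as $(y,w)\in\mathbb R^{d-1}\times\mathbb R^2$.

- For the ball, give $K$ the radius $\sqrt d$ and take $\eta=1$, so that $\|h\|\le2$. Set
$$Z^-=\{|y|^2\le d-1,\ |w|\le1/2\},\qquad Z^+=\{|y|^2+|w|^2/4\le n\}.$$
With $v_m=V_mm^{m/2}$, the volumes of $Z^-,Z,Z^+$ are $\frac\pi4v_{d-1}$, $2v_d$ and $4v_{d+1}$. They are comparable, because $v_{m+1}/v_m\to\sqrt{2\pi e}$.
- For the cube, take $\eta=1$. Let $Z^-$ and $Z^+$ be the products of $[-1,1]^{d-1}$ with the discs of radii $1/2$ and $3$.
- For a general $K$, choose a boundary point and a supporting hyperplane at it. After a dilation and a map $A\in SL_d(\mathbb R)$, we have $e_d\in K\subset\{|x_d|\le1\}$. Then $(h-I)Z\subset2\eta Z$ for $h\in S_\eta$. Take $\eta=1/n$ and $Z^\pm=(1+2/n)^{\pm1}Z$.

In each case, Theorem 1 applies to all Borel sets of measure at least $1-\delta$, with $\delta=c/\gamma$.

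**Step 2: a good orbit.** For part 1), let

$$E=\{\Lambda\in X_0:\Lambda+\rho_1Z^-=\mathbb R^n,\ \ \Lambda\cap\rho_2Z^+=\{0\}\},$$

where $\operatorname{vol}(\rho_1Z^-)=Cn^2(1+\log\gamma)$ and $\operatorname{vol}(\rho_2Z^+)=\delta/2$. The second condition fails with probability at most $\delta/2$, by (F1). So does the first, by (F4) when $n$ exceeds an absolute constant, and by Proposition 2, part 1), for the remaining $n$.

For part 2), let $E\subset X_M$ be the covering event of Proposition 2, part 2), with $B'=\rho_1Z^-$. Then $M\operatorname{vol}(\rho_1Z^-)\le Cn\log n$.

Theorem 1 and (5) give a lattice $\Lambda$ and vectors $z_r\in\mathbb R^n$ such that, for all integers $j\ge0$,

$$g_j(\Lambda+\{z_r\}_r)+\rho_1Z=\mathbb R^n.\tag{6}$$

In part 1) there is a single vector $z_0=0$, and in addition

$$g_j\Lambda\cap\rho_2Z=\{0\}.\tag{7}$$

The matrix $\operatorname{diag}(A^{-1},1)$ commutes with $g_j$. So we can undo the map $A$, and (6) and (7) hold in the original coordinates.

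**Step 3: the sequence.** Choose $\vartheta\le1$ such that $p^{\pm1}Z\subset(1+1/n)Z$ for all $p\in P_\vartheta$. Take $m,\omega,p$ from Proposition 3, and write

$$g_{-m}pz_r=(b_r,\tau_r)\in\mathbb R^d\times\mathbb R.$$

The $b_r$ tend to $0$ as $m\to\infty$, and we fix $m$ large.

Set $\rho_1'=(1+1/n)\rho_1$ and $\rho_2'=\rho_2/(1+1/n)$. Since $g_tpg_{-t}\in P_\vartheta$ for $t\ge0$, relation (6) gives, for all $j\ge m$,

$$\Lambda_\omega+\{(b_r,\tau_r)\}_r+\big(\rho_1'e^{-j/d}K\big)\times[-\rho_1'e^j,\rho_1'e^j]=\mathbb R^n.$$

For large $N$, let $j$ be the largest integer with $\rho_1'e^j\le N/3$. Each point $(x,N/2)$ is covered using an integer $q$ with $|q+\tau_r-N/2|\le N/3$, and hence with $0\le q<N$. So the covering radius $R_N$ is at most $\rho_1'e^{-j/d}$. This yields

$$N\operatorname{vol}(R_NK)\le\tfrac{3e}2\operatorname{vol}(\rho_1'Z)\le C\operatorname{vol}(\rho_1Z^-),$$

which proves both density bounds.

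For the separation, let $j$ be the least integer with $\rho_2'e^j\ge N$. By (7), $g_j\Lambda_\omega\cap\rho_2'Z=\{0\}$ when $N$ is large. Hence $D_N\ge\rho_2'e^{-j/d}$, and

$$N\operatorname{vol}(D_NK)\ge\frac{\operatorname{vol}(\rho_2'Z)}{2e}\ge\frac c\gamma.\qquad∎$$

***Remark* 1.** The preprint [19] gives, in every large dimension, a symmetric convex body whose translative covering density exceeds $cd\log d$. For such a body, the order in part 2) cannot be improved, even by an arbitrary point set at a single scale.

***Remark* 2.** For every norm, part 1) gives a Kronecker sequence whose mesh ratio $2R_N/D_N$ on the torus is at most $2+C(\log d)/d$ for all large $N$. The value $2$ is the barrier found by Pronzato and Zhigljavsky [20] for nested designs in Euclidean domains. For the cube, part 1) also gives

$$\liminf_{q\to\infty}q\operatorname{dist}_\infty(q\omega,\mathbb Z^d)^d\ge c\,2^{-d}.$$

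The classical lower bounds for this approximation constant come from number fields [18].

## 3. α-Dense Curves

From now on, distances are Euclidean. A subset of $Q$ is *$\alpha$-dense* if every point of $Q$ lies within $\alpha$ of it. An *arc* is the restriction of a curve to a compact interval.

### 3.1. Waves and Lissajous Curves

***Definition* 2.** A *wave of slope $\lambda$* is a smooth 1-periodic function $\varphi:\mathbb R\to[0,1]$ such that:

- $\int_0^1|\varphi'|\le3$;
- there is a closed interval $J\subset[-1,1]$, of length less than $1$, with $\varphi(J)=[0,1]$ and $|\varphi'|\le\lambda$ on a neighbourhood of $J$.

The sinusoid $(1+\cos2\pi\theta)/2$ is a wave of slope $\pi$.

***Proposition* 4.** For every $\lambda>1$, some trigonometric polynomial is a wave of slope $\lambda$.

*Proof.* Choose $1/\lambda<l<1$. Take a smooth periodic function $\varphi_0$ that increases strictly from $0$ to $1$ on $[0,l]$, with $\varphi_0'<\lambda$, and decreases strictly on $[l,1]$. Then $|\varphi_0'|<\lambda$ on a slightly larger closed interval $J$, which contains $[0,l]$ in its interior.

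Rescale the Fejér means of $\varphi_0$ affinely so that their range is $[0,1]$. They converge to $\varphi_0$ in $C^1$. So they eventually attain both extrema in $J$ and satisfy both derivative bounds. ∎

***Definition* 3.** Let $\varphi$ be a wave, let $\omega\in\mathbb R^d$, and let $\psi:\mathbb R\to\mathbb R^d$ be smooth and periodic. The curve

$$H(t)=\big(\varphi(\omega_1t+\psi_1(t)),\dots,\varphi(\omega_dt+\psi_d(t)),\ \varphi(t)\big),\qquad t\in\mathbb R,$$

is a *modulated Lissajous curve* with wave $\varphi$. If $\psi=0$, it is a *Lissajous curve* with wave $\varphi$.

### 3.2. One Curve for All Small α

***Theorem* 3.** Let $n\ge3$, and let $\varphi$ be a wave of slope $\lambda$.

1) There is a Lissajous curve with wave $\varphi$ such that, for all sufficiently small $\alpha$, every arc of length at least $Cn^2\lambda^{n-1}\ell(\alpha)$ is $\alpha$-dense in $Q$.

2) There is a modulated Lissajous curve with wave $\varphi$ that has the same property for the length $C(n\log n)\lambda^{n-1}\ell(\alpha)$.

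*Proof.* Apply Theorem 2 to the Euclidean unit ball, with $O$ a small neighbourhood of $0$. Call the resulting vector $\omega^*$. In part 1), put $M=1$ and $b_0=0$. For large $N$, the covering radius satisfies

$$MNV_dR_N^d\le\Theta,\tag{8}$$

where $\Theta=Cn^2$ in part 1) and $\Theta=Cn\log n$ in part 2).

Put $\omega=\omega^*/M$. The intervals $r+J$, $r\in\mathbb Z$, are disjoint. Using fixed bump functions, choose a smooth $M$-periodic $\psi$ that equals $b_r-r\omega$ on $r+J$ for $0\le r<M$. In part 1), take $\psi=0$. If $\omega^*$ and the $b_r$ are small enough, then

$$|\omega+\psi'(t)|\le\frac1{n\max|\varphi'|}\le\frac1n.\tag{9}$$

So $|H'(t)|\le1+|\varphi'(t)|$, and each unit of time contributes at most $4$ to the length.

Write $H=\Phi\circ\theta$, where $\theta(t)=(\omega t+\psi(t),t)$ and $\Phi$ applies $\varphi$ to each coordinate. For $t=Mq+r+s$ with $s\in J$,

$$\theta(t)\equiv(q\omega^*+b_r+s\omega,\ s)\pmod{\mathbb Z^n}.$$

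Any time interval of length $M(N+2)$ contains all these times for some $N$ consecutive values of $q$. The covering radius is invariant under translation. Hence, for each $y=(y',s)\in J^n$, any such interval contains a time $t$ with

$$\theta(t)\equiv y+(w,0)\pmod{\mathbb Z^n},\qquad |w|\le R_N.\tag{10}$$

The map $\Phi$ sends $J^n$ onto $Q$ and is $\lambda$-Lipschitz on a neighbourhood of $J^n$. So, for large $N$, every arc of length at least $4(M(N+2)+1)$ is $\lambda R_N$-dense.

Take $N=\lceil\Theta\lambda^d\ell(\alpha)/M\rceil$. Then (8) gives $\lambda R_N\le\alpha$. For small $\alpha$, the required length is at most $5\Theta\lambda^d\ell(\alpha)$. ∎

***Corollary* 1.** For every $n\ge3$, there is a Lissajous curve whose wave is a trigonometric polynomial and such that, for all sufficiently small $\alpha$, every arc of length $Cn^2\ell(\alpha)$ is $\alpha$-dense in $Q$. For a suitable modulated curve with the same wave, the length $C(n\log n)\ell(\alpha)$ suffices.

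*Proof.* Apply Proposition 4 and Theorem 3 with $\lambda=1+1/n$. ∎

### 3.3. The Case of the Sine

For the sinusoid, Theorem 3 gives the factor $Cn^2\pi^{n-1}$. One might hope to do exponentially better. Each interior point of $Q$ has $2^n$ preimages in the torus of phases, and it is enough to approach one of them. The next theorem shows that no choice of frequencies or phases gives such a gain at all small scales.

***Theorem* 4.** Let $n\ge3$ and $\nu,\phi\in\mathbb R^n$. Consider the curve

$$H_i(s)=\tfrac12\big(1+\cos2\pi(\nu_is+\phi_i)\big),\qquad1\le i\le n.$$

Let $L(\alpha)$ be the infimum of the lengths of its $\alpha$-dense arcs, with $L(\alpha)=\infty$ if there are none. Then

$$\limsup_{\alpha\to0}\frac{L(\alpha)}{\ell(\alpha)}\ge\pi^{n-1}.$$

*Proof.* Suppose that, for some $A<\pi^d$ and every small $\alpha$, there is an $\alpha$-dense arc of length at most $A\ell(\alpha)$. Then no $\nu_i$ is zero. Rescale time so that $|\nu|=1$.

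**Step 1: rescaling.** We have $|H'|\ge\sum_i|\nu_i||H_i'|$, and the mean of $|H_i'|$ is $2|\nu_i|$. So an arc of duration $D$ has length at least $2D-O(1)$. Our $\alpha$-dense arc therefore has duration at most $A\ell(\alpha)/2+O(1)$.

Choose $0<\lambda<\pi$ with $A<\lambda^d$. Choose an open interval $I$ around $1/4$ such that $\pi\sin2\pi\theta>\lambda$ on its closure. Let $y\in I^n$. If $\alpha$ is small and $H(s)$ is within $\alpha$ of the point $\big((1+\cos2\pi y_i)/2\big)_i$, then $\nu s+\phi$ is within $\alpha/\lambda$, modulo $\mathbb Z^n$, of $\iota y=(\iota_iy_i)_i$ for some $\iota\in\{\pm1\}^n$.

Let $G_t$ multiply $\nu$ by $e^{-t}$ and $\nu^\perp$ by $e^{t/d}$. Put $\Lambda_t=G_t\mathbb Z^n$ and $\alpha=\lambda e^{-t/d}$. Along our arc, the phases $\nu s+\phi$ describe a segment. The map $G_t$ sends the $(\alpha/\lambda)$-neighbourhood of this segment into a cylinder of radius $1$, parallel to $\nu$, of volume at most $A/(2\lambda^d)+o(1)$.

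So there are a fixed compact cylinder $Y$ with $\operatorname{vol}Y<1/2$ and vectors $p_t$ such that, for all large $t$,

$$\forall y\in I^n\quad\exists\iota\in\{\pm1\}^n:\qquad G_t(\iota y)\in p_t+Y+\Lambda_t.\tag{11}$$

**Step 2: the lattices stay in a compact set.** The dual lattice of $\Lambda_t$ is $\Lambda_t^*=G_{-t}\mathbb Z^n$. Suppose that $\{\Lambda_t^*:t\ge0\}$ is not relatively compact. By Mahler's criterion, there are times $t\to\infty$ and nonzero $w_t\in\mathbb Z^n$ with $G_{-t}w_t\to0$.

Take the scalar product of (11) with $G_{-t}w_t$. For every $y\in I^n$, one of the $2^n$ numbers $w_t\cdot(\iota y)$ then lies, modulo $1$, in an interval of length $o(1)$ that does not depend on $y$. Each map $y\mapsto w_t\cdot(\iota y)$ sends the uniform measure on the torus to the uniform measure on the circle. Hence $\operatorname{vol}(I^n)\le2^no(1)$, a contradiction.

**Step 3: a suitable limit.** Let $f_i$ be the orthogonal projection of $e_i$ on $\nu^\perp$. It is nonzero, and the hyperplane $f_i^\perp$ is invariant under $G_t$. We claim that some limit point of $\Lambda_t^*$, as $t\to\infty$, contains no nonzero vector of any $f_i^\perp$.

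The set of limit points is nonempty, compact and invariant under all $G_t$. Let $\mathcal K$ be a minimal subset with these three properties. By Baire's theorem, it is enough to show that, for each $i$ and $R$, the closed set

$$\{\Gamma\in\mathcal K:\Gamma\cap f_i^\perp\text{ contains a nonzero vector of norm at most }R\}$$

has empty interior in $\mathcal K$.

Suppose that its interior is not empty. By minimality and compactness, finitely many of its images under the flow cover $\mathcal K$. So there is a largest $m\in\{1,\dots,d\}$ with the following property: for some $R'$, every $\Gamma\in\mathcal K$ has $m$ independent vectors of norm at most $R'$ in $f_i^\perp$.

Take $\Gamma\in\mathcal K$ and $T>0$. Let $W$ be the span of such vectors for $\Gamma$, and let $G_TW'$ be the span of such vectors for $G_T\Gamma$. Suppose that $W=W'$. Then the covolume of $G_t(\Gamma\cap W)$ is at most $(R')^m$ at $t=0$ and at $t=T$. The eigenspace decomposition of $\bigwedge^m\mathbb R^n$ shows that its square has the form

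$$A_1e^{2mt/d}+A_2e^{-2(d-m+1)t/d},\qquad A_1,A_2\ge0.$$

At $t=T/2$, this is at most $2(R')^{2m}e^{-T/d}$. By Minkowski's theorem and the compactness of $\mathcal K$, this is impossible once $T$ exceeds a bound that does not depend on $\Gamma$.

Fix such a $T$. Then $W\ne W'$, so every $\Gamma\in\mathcal K$ has $m+1$ independent vectors of norm at most $e^TR'$ in $f_i^\perp$. This is impossible if $m=d$, and it contradicts the choice of $m$ otherwise. The claim follows.

**Step 4: a hole common to all reflections.** By Step 3, along a sequence $t\to\infty$ we have $\Lambda_t\to\Lambda$, where no nonzero vector of $\Lambda^*$ is orthogonal to any $f_i$. By Kronecker's theorem, each line $\mathbb Rf_i$ is dense in $\mathbb R^n/\Lambda$. After reducing $p_t$ modulo $\Lambda_t$ and passing to a subsequence, we may assume that $p_t\to p$.

Since $\operatorname{vol}Y<1/2$, there is $z$ such that neither $z$ nor $-z$ belongs to the closed set $p+Y+\Lambda$. Hence there is $r>0$ such that both points are at distance at least $r$ from $p_t+Y+\Lambda_t$, for all large $t$ in the sequence.

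A sufficiently long segment in the direction $f_i$ is $r/(4n)$-dense in $\mathbb R^n/\Lambda$, and so are all its translates. We have $e^{-t/d}G_te_i\to f_i$ and $\Lambda_t\to\Lambda$. So the segment $\{sG_te_i:s\in I\}$, whose length tends to infinity, is eventually $r/(2n)$-dense in $\mathbb R^n/\Lambda_t$.

Choose $y\in I^n$ such that, modulo $\Lambda_t$, the vector $y_1G_te_1$ is within $r/(2n)$ of $z$, and $y_iG_te_i$ is within $r/(2n)$ of $0$ for $i\ge2$. For every $\iota$, the point $G_t(\iota y)$ is then within $r/2$ of $\iota_1z$ modulo $\Lambda_t$. This contradicts (11). ∎

## 4. Optimization of a Hölderian Function along the Curve

Let $k>0$ and $\beta\ge1$. Denote by $\mathcal H(k,\beta)$ the class of functions $f:Q\to\mathbb R$ with

$$|f(x)-f(y)|\le k|x-y|^{1/\beta}.$$

Given $\varepsilon>0$, we seek a point $x^*$ with $f(x^*)\le\min_Qf+\varepsilon$. As in [3], the relevant density is $\alpha=(\varepsilon/k)^\beta$.

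***Theorem* 5.** Let $n\ge3$ and $\lambda=1+1/n$. Let $H$ be the modulated curve constructed for Corollary 1. There is $\alpha_0>0$, depending only on $H$, such that the following holds whenever $\alpha=(\varepsilon/k)^\beta<\alpha_0$.

1) Set
$$\tau=\frac{\alpha}{\lambda\sqrt n},\qquad m=\Big\lceil\frac{Cn\log n}{V_n\alpha^n}\Big\rceil.$$
For every $f\in\mathcal H(k,\beta)$ and every starting time $t_0\in\mathbb R$,
$$\min_{0\le i\le m}f\big(H(t_0+i\tau)\big)\le\min_Qf+\varepsilon.$$

2) Consider any deterministic algorithm that uses only values of $f$ and reaches the accuracy $\varepsilon$ on all of $\mathcal H(k,\beta)$. In the worst case, it makes at least $cn/(V_n\alpha^n)-1$ evaluations.

*Proof.* 1) Put $\alpha'=\alpha/\lambda$. With $\Theta=Cn\log n$ as in (8), set

$$N=\Big\lceil\frac{\Theta}{MV_d\big((1-1/n)\alpha'\big)^d}\Big\rceil.$$

For small $\alpha$, we have $R_N\le(1-1/n)\alpha'$ and $M(N+2)\le8\Theta/(V_d\alpha^d)$. Since $V_n\le CV_d/\sqrt n$, a large enough constant in $m$ ensures that $m\tau\ge M(N+2)$.

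Let $\Phi(y)$, with $y\in J^n$, be a minimizer of $f$. Take $t\in[t_0,t_0+m\tau]$ satisfying (10), and a sampling time $t'$ with $|t'-t|\le\tau/2$. By (9), the squared distance from $\theta(t')$ to $y$, modulo $\mathbb Z^n$, is at most

$$\Big(R_N+\frac\tau{2n}\Big)^2+\frac{\tau^2}4\le\alpha'^2\Big[\Big(1-\frac1{2n}\Big)^2+\frac1{4n}\Big]\le\alpha'^2.$$

Hence $|H(t')-\Phi(y)|\le\alpha$, and $f(H(t'))\le\min_Qf+k\alpha^{1/\beta}=\min_Qf+\varepsilon$.

2) This is the standard adversary argument. Run the algorithm on $f=0$, and let $\Sigma$ consist of its query points and its output. The function $-k\operatorname{dist}(\cdot,\Sigma)^{1/\beta}$ belongs to $\mathcal H(k,\beta)$ and gives the same answers. So $\Sigma$ must be $\alpha$-dense in $Q$.

The balls of radius $\alpha$ centred on $\Sigma+\mathbb Z^n$ then cover $\mathbb R^n$, with density at most $\#\Sigma\cdot V_n\alpha^n$. By the theorem of Coxeter, Few and Rogers [21], every covering of $\mathbb R^n$ by equal balls has density at least $cn$. ∎

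***Remark* 3.** The curve depends only on $n$. The parameters $k$, $\beta$ and $\varepsilon$ affect only the step and the number of samples, and the starting time is arbitrary.

## 5. Comparison of the Bounds

The table gives the upper limit, as $\alpha\to0$, of the length needed for $\alpha$-density divided by $\ell(\alpha)$. In the last three rows the curve is fixed, and the upper bounds hold for every arc.

| Curve | Ratio to $\ell(\alpha)$ |
|---|---|
| Any curve, chosen for each $\alpha$ | at least $1$ |
| Parallel strokes on a cubic grid of spacing $2\alpha/\sqrt d$ | $V_d(\sqrt d/2)^d=(2.066\ldots+o(1))^n$ |
| Best classical Lissajous curve | between $\pi^{n-1}$ and $Cn^2\pi^{n-1}$ |
| Lissajous curve of Corollary 1 | at most $Cn^2$ |
| Modulated curve of Corollary 1 | at most $Cn\log n$ |

The dependence on $n$ also matters for the nested curve of [3], with parameter $p$. Each of its coordinates has at most $(2p+3)^{n-1}$ monotone pieces, so after rescaling to $Q$ its length is at most $n(2p+3)^{n-1}$. For fixed $\alpha$, the bound (1) grows faster than exponentially in $n$. For the Euclidean distance, the dimension-independent value of $\alpha$ stated in [3, Theorem 3] therefore cannot hold for all $n$.

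Our upper bounds are existence results. The proof gives neither numerical frequencies nor an explicit threshold on $\alpha$, so we report no numerical tests. The factor $n^2$ comes only from (F4). Any better bound for the covering density of most lattices would pass through Theorem 1 to unmodulated Lissajous curves.
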